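# Cluster Formation in Stochastic Oscillators with Sinusoidal Phase Sensitivity under Arbitrary Common Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask whether a common input can split a large population of identical noisy oscillators into clusters when the phase sensitivity function is sinusoidal. Averaging theory and the noise-free Watanabe–Strogatz theory both say no, but neither covers strong inputs combined with independent noise. We answer the question for the exact Fokker–Planck equation with constant noise intensity $D$. First, after time $1/(4D)$, the density obeys an explicit two-point inequality that excludes two sharp clusters, whatever the input, the noise level, and the initial state. Next, after time $1/D$, a Möbius change of phase makes its Fourier coefficients decay at least as fast as $\exp(-ck^{2/3})$ with absolute constants. The exponent is optimal among bounds uniform in $D$. Finally, faint clusters can be formed: every pattern of degree $n$ and amplitude at most $e^{-Kn}$ can be reached with relative error $2^{-n}$ if $D>0$ is small enough. As a result, the largest contrast of $n$ equally spaced clusters attainable after time $1/D$, over all inputs and noise levels, is $e^{-\Theta(n)}$.

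## I. Introduction

Dividing a synchronized population into clusters is a standard goal in the control of neural oscillators. The stimulus is shared by all cells, so it can distinguish them only through their phase sensitivity function $Z$. Near a Hopf bifurcation or a saddle-node bifurcation on a cycle, $Z$ is to leading order a constant plus a first harmonic [1]. We call such a function sinusoidal.

Conditions for steering a phase distribution have been expressed through the Fourier coefficients of $Z$ [2], [3]. For stochastic oscillators, periodic inputs were optimized under averaging in [4]. Ito, Kume, and Ishii [5] then characterized the stationary densities of the averaged equation. Under a zero-mean input at the natural frequency, the logarithmic derivative of such a density contains only harmonics of $Z$. A sinusoidal $Z$ therefore yields only von Mises densities, and never a pattern like the three-cluster target of [5].

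Is this restriction a property of the oscillators, or of averaging? Without noise it has an exact explanation, since every input then acts by a Möbius map [6], [7]. Independent noise destroys the associated constants of motion. A controller could thus compress the population, let it diffuse, expand it again, and hope to build up any shape over many such steps.

*Contributions:* For a constant noise coefficient, we determine how far this strategy can go.

1) We prove a two-point inequality that holds for all inputs and excludes sharp clusters (Theorem 1). For a general smooth $Z$, it gives a lower bound on the input amplitude needed to form them.

2) We prove a smoothing estimate modulo Möbius maps with absolute constants (Theorem 2) and an optimal exponent (Proposition 1). It implies that $n$-cluster patterns have exponentially small contrast (Theorem 3). It also implies that no input can lower the exponential rate at which the initial state is forgotten (Corollary 2).

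3) We show that, under sufficiently weak noise, every pattern of degree $n$ can be approximately reached at an exponentially small amplitude (Theorem 4). Hence, the harmonics missing from $Z$ are accessible, and the exponential scale in 2) is the correct one (Corollary 3).

*Related work:* The closest negative results concern oscillators without independent noise. For these, the Möbius structure rules out attracting multi-cluster states [8], [9]. It survives under common noise [9], [10]. Exact reductions of Ott–Antonsen type [11] are known for Cauchy noise [12], [13]. For independent Gaussian noise, the theory in [14] is an expansion in the noise intensity. We are not aware of earlier bounds on clustering that are uniform in the input, the intensity of independent noise, and the initial state.

Several of our tools have precedents. Two-point maximum principles come from geometric flows [15], [16]. Selecting a Möbius frame by minimizing a potential goes back to [6], with a different potential. The weighted Fourier energy in the proof of Corollary 2 was used for the Kuramoto model in [17].

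*Organization:* Section II describes the model. Sections III and IV give the limits on clustering, and Section V gives the reachability result. Section VI contains examples, and Section VII concludes. The longer proofs are in the appendices.

*Notations:* We identify $\mathcal S^1=\mathbb R/2\pi\mathbb Z$ with the boundary of the unit disc $\mathbb D$. Integrals without limits are over $\mathcal S^1$, and $\|\cdot\|_p$ is the $L^p$ norm. Let $c_k(\varrho):=\int e^{ik\theta}\varrho\,d\theta$ and $\mathcal H:=\mathrm{span}_{\mathbb R}\{1,\cos\theta,\sin\theta\}$. The group of Möbius automorphisms of $\mathbb D$ is $\mathcal M$, and $g_*\varrho$ is the push-forward of a density by $g\in\mathcal M$. Unless stated otherwise, $C,c>0$ are absolute constants that may change between occurrences.

## II. Oscillator Model and Existing Reachability Results

### A. Oscillator Model

Consider oscillators $d\theta_j=(\omega+Z(\theta_j)u(t))\,dt+\sqrt{2D}\,dW_j$ with $\omega\ne0$, $D>0$, $Z\in C^\infty(\mathcal S^1)$, and independent Wiener processes $W_j$. This is the model of [5] under its Assumption 1. The population density satisfies

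$$\partial_t\rho=-\partial_\theta(b\rho)+D\partial_\theta^2\rho,\qquad b(t,\theta)=\omega+Z(\theta)u(t),\tag{1}$$

with an arbitrary initial density $\rho_0$.

An *input* is any piecewise continuous function $u:[0,\infty)\to\mathbb R$. It need not be periodic or bounded on $[0,\infty)$, and it may be the signal produced by a population-level feedback law. For $t>0$, the solution is positive, smooth in $\theta$, and piecewise $C^1$ in $t$. The solution operators are contractions in $L^1$.

**Assumption 1.** The function $Z$ is sinusoidal, that is, $Z\in\mathcal H$ and $Z$ is not constant. ◇

### B. Existing Results and Their Limitations

Under Assumption 1, the noise-free flow from time $s$ to time $t$ is an element $\Phi_{s,t}$ of $\mathcal M$ [7]. It takes the uniform density to a wrapped Cauchy density. The averaged stationary densities of [5, Lemma 1] are von Mises densities. Both families satisfy $|c_n|\le|c_1|$ for all $n\ge1$.

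Now consider $n\ge2$ equally spaced clusters of contrast $\varepsilon\in(0,1]$:

$$\rho_{n,\varepsilon}(\theta):=\frac{1+\varepsilon\cos n\theta}{2\pi}.\tag{2}$$

A density within $L^1$ distance $\varepsilon/8$ of (2) has $|c_1|\le\varepsilon/8$ and $|c_n|\ge3\varepsilon/8$. Thus, neither family comes this close, however small $\varepsilon$ is. We will see that solutions of (1) do.

## III. A Two-Point Bound on the Phase Distribution

For a smooth positive density $\varrho$, define

$$Q[\varrho]:=\sup_{x<y<x+2\pi}\frac{\varrho(x)\varrho(y)\,|e^{ix}-e^{iy}|^2}{m(1-m)},\qquad m:=\int_x^y\varrho\,d\theta .$$

This quantity is Möbius invariant. It takes the same value on all wrapped Cauchy densities, however narrow, but it is large when there are two narrow clusters. We measure the higher harmonics of $Z$ by

$$[Z]:=\sup_{x<y<x+2\pi}\Big|Z'(x)+Z'(y)-(Z(y)-Z(x))\cot\frac{y-x}{2}\Big| .$$

Substituting $1$ and $e^{\pm i\theta}$ shows that $[Z]=0$ for $Z\in\mathcal H$.

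Our first main result is proved in Appendix A.

**Theorem 1.** Let $Z\in C^\infty(\mathcal S^1)$ and $\beta\ge1$. Suppose that $[Z]\,|u(t)|\le2D(\beta-1)$ for all $t$. Then, for any initial density and any $t>0$,

$$Q[\rho(t,\cdot)]\le\max\Big\{3,\ \frac{\beta}{1-e^{-2\beta Dt}}\Big\}.\tag{3}$$

In particular, under Assumption 1, for every input, every $t\ge1/(4D)$, and all $x<y<x+2\pi$,

$$\rho(t,x)\,\rho(t,y)\,|e^{ix}-e^{iy}|^2\le3m(1-m),\qquad m=\int_x^y\rho(t,\theta)\,d\theta.\tag{4}$$

◇

Inequality (4) contains no parameter of the model. Weak noise delays its onset but does not relax it. For symmetric targets, it gives a simple test.

**Corollary 1.** Suppose that Assumption 1 holds. Let $\rho_f$ be a continuous density of period $2\pi/n$, $n\ge2$, whose maximum is at least three times the uniform level $1/(2\pi)$. Then, there is $d>0$, depending only on $\rho_f$, such that $\|\rho(t,\cdot)-\rho_f\|_1\ge d$ for all $D$, $u$, $\rho_0$, and $t\ge1/(4D)$. The same $d$ serves for all rotations of $\rho_f$. ◇

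*Proof.* The set of densities satisfying (4) is rotation invariant. If its distance to $\rho_f$ were zero, a sequence in it would converge to $\rho_f$ in $L^1$ and almost everywhere. By continuity, $\rho_f$ would satisfy (4).

Take a maximizer $x$ of $\rho_f$ and $y=x+2\pi\lfloor n/2\rfloor/n$, so that $m=\lfloor n/2\rfloor/n$. The ratio $4\sin^2(\pi m)/(m(1-m))$ equals $27/2$ for $n=3$, and is at least $16\cos^2(\pi/10)>27/2$ otherwise. Hence $\rho_f(x)^2\le2/9<9/(4\pi^2)$, a contradiction. ∎

## IV. Input-Independent Smoothing and Its Consequences

Theorem 1 limits the height of clusters. We next limit their number.

### A. Smoothing Modulo Möbius Maps

Strong inputs can make a single peak arbitrarily narrow, so $\rho$ itself has no uniform regularity. The next theorem shows that a Möbius map removes this loss entirely. See Appendix B for the proof.

**Theorem 2.** Suppose that Assumption 1 holds. Fix an input, a time $T>0$, and $0<\tau\le\min\{1,DT\}$. Then, there is $g\in\mathcal M$, independent of $\rho_0$, with the following property. Let $k\ge1/\tau$ be real, and let $f$ be holomorphic near $\overline{\mathbb D}$ with $|f(\zeta)|\le e^{-k(1-|\zeta|^2)/2}$ on $\overline{\mathbb D}$. Then,

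$$\Big|\int f(g(e^{i\theta}))\,\rho(T,\theta)\,d\theta\Big|\le C\exp\Big(-\frac1{400}\Big(\frac{k^2}{\tau}\Big)^{1/3}\Big).\tag{5}$$

In particular, if $T\ge1/D$, the choice $\tau=1$, $f=\zeta^k$ gives

$$|c_k(g_*\rho(T,\cdot))|\le Ce^{-k^{2/3}/400},\qquad k=1,2,\dots\tag{6}$$

◇

Thus, up to Möbius maps, all states reached after time $1/D$ lie in one compact set of smooth densities. This set is the same for every noise level.

### B. Upper Bound on the Contrast of Clusters

By letting $\tau$ depend on $k$, we obtain an exponential bound in the original phase variable. The proof is in Appendix C.

**Theorem 3.** Suppose that Assumption 1 holds, and let $\rho_f$ be a density of period $2\pi/n$, $n\ge2$. Then, for all $D$, $u$, $\rho_0$, and $t\ge1/D$,

$$\|\rho(t,\cdot)-\rho_f\|_1\ge\tfrac12|c_n(\rho_f)|-Ce^{-cn}.\tag{7}$$

◇

### C. Convergence Rate

For a periodic feedforward input, the proof of [5, Theorem 4] gives convergence in $L^1$ at rate $D(\inf\rho_{\rm FF}/\sup\rho_{\rm FF})^2$, where $\rho_{\rm FF}$ is the reference solution. For a sinusoidal $Z$, the ratio can be removed, as we show in Appendix D.

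**Corollary 2.** Under Assumption 1, any two solutions of (1) with the same input satisfy

$$\|\rho^{(1)}(t,\cdot)-\rho^{(2)}(t,\cdot)\|_1\le C(Dt)^{3/4}e^{-Dt},\qquad t\ge1/D.$$

◇

The exponential rate $D$ is optimal, since it is attained for $u\equiv0$.

**Remark 1.** The proofs of (4)–(7) use only that $t\mapsto b(t,\cdot)$ is a piecewise continuous curve in $\mathcal H$. These bounds therefore hold with several sinusoidal input channels. They also hold for every solution of the noisy mean-field Kuramoto–Sakaguchi equation with identical frequencies, at any coupling strength. ◇

## V. Reachability of Faint Patterns under Weak Noise

We now show that the strategy described in the introduction does produce new shapes. The proof is given in Appendix E.

**Theorem 4.** There is an absolute constant $K>0$ with the following property. Suppose that Assumption 1 holds. Let $\eta\ne0$ be a real trigonometric polynomial of degree at most $n$ with zero mean and $\|\eta\|_1\le e^{-Kn}$. Then, there is $D_0=D_0(\eta,Z,\omega)>0$ such that, for every $D\in(0,D_0)$ and every $\rho_0$, some piecewise constant input achieves

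$$\Big\|\rho(T,\cdot)-\frac1{2\pi}-\eta\Big\|_1\le2^{-n}\|\eta\|_1$$

at some time $T\ge1/D$. ◇

By Section II-B, the conclusion fails for $D=0$. The noise is what makes these patterns reachable.

To combine the two directions, let $\varepsilon_n$ be the supremum of those $\varepsilon\in(0,1]$ for which $\|\rho(t,\cdot)-\rho_{n,\varepsilon}\|_1\le\varepsilon/8$ for some $D>0$, $u$, $\rho_0$, and $t\ge1/D$.

**Corollary 3.** Under Assumption 1, for all $n\ge3$,

$$e^{-Kn}\le\varepsilon_n\le Ce^{-cn}.$$

◇

*Proof.* Since $c_n(\rho_{n,\varepsilon})=\varepsilon/2$, (7) gives $\varepsilon/8\ge\varepsilon/4-Ce^{-cn}$, which is the upper bound. For the lower bound, apply Theorem 4 to $\eta=(\varepsilon/2\pi)\cos n\theta$ with $\varepsilon=e^{-Kn}$. Here $\|\eta\|_1=2\varepsilon/\pi$, so the error is at most $\varepsilon/(4\pi)<\varepsilon/8$. ∎

The same construction shows that (6) has the right exponent; see Appendix F.

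**Proposition 1.** Fix $\omega\neq0$, a function $Z$ satisfying Assumption 1, and $\mu>2/3$. There are no constants $C',c'>0$ such that every state $\rho(T,\cdot)$ with $D>0$ and $T\ge1/D$ has a Möbius image satisfying $|c_k|\le C'e^{-c'k^\mu}$ for all $k\ge1$. ◇

## VI. Examples

*Width of two clusters.* Let $Z$ be sinusoidal and $t\ge1/(4D)$. Suppose that two antipodal arcs of length $l<\pi$ carry masses $m_1$ and $m_2$. Integrating (4) over the two arcs gives

$$m_1m_2\le\tfrac32\log\sec(l/2).$$

If each arc holds 45% of the population, then each is more than one radian wide.

*Wrapped Cauchy targets.* Consider

$$\rho_f(\theta)=\frac1{2\pi}\frac{\sinh\gamma}{\cosh\gamma-\cos n\theta}.$$

The case $n=3$, $\gamma=1$ is used in [5] with a nonsinusoidal $Z$. The peak of $\rho_f$ is $\coth(\gamma/2)$ times the uniform level, and $c_n(\rho_f)=e^{-\gamma}$. For a sinusoidal $Z$, Corollary 1 excludes this target for every $n\ge2$ when $\gamma\le\log2$. Theorem 3 excludes it for each fixed $\gamma$ once $n$ is large.

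*A small second harmonic.* For $Z=\sin\theta+\epsilon\sin2\theta$, a direct calculation gives $[Z]=4|\epsilon|$. By (3), attaining $Q\ge Q_f>3$ at arbitrarily late times requires

$$\sup_t|u(t)|\ge\frac{D(Q_f-1)}{2|\epsilon|}.$$

## VII. Conclusion

For a sinusoidal phase sensitivity and a constant noise coefficient, the Fourier obstruction found by averaging is not exact, but it can be violated only to a limited extent. Weak noise allows any number $n$ of equally spaced clusters to be formed at some instant, and the best contrast is $e^{-\Theta(n)}$.

We have not determined the optimal constant in (4) or the exponential rate of $\varepsilon_n$, and our constants $C$, $c$, $K$ are crude. The best contrast at a fixed noise level and the case of phase-dependent noise also remain open.

## Appendix A: Proof of Theorem 1

Let $\ell:=\log\rho$, $\psi(m):=\log(m(1-m))$, and

$$G(t,x,y):=\ell(t,x)+\ell(t,y)+2\log\Big(2\sin\frac{y-x}2\Big)-\psi(m).$$

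Then $Q(t):=Q[\rho(t,\cdot)]=\sup_{x,y}e^G$. As $y-x$ tends to $0$ or $2\pi$, $e^G$ tends to zero, locally uniformly in $t>0$. Hence, the supremum is attained and $\log Q$ is locally Lipschitz. For almost every $t$, its derivative equals $\partial_tG$ at a maximizer $(x,y)$. Fix such a point.

Subscripts $1$ and $2$ denote values at $x$ and $y$. Put $\kappa:=\cot\frac{y-x}2$ and $S:=\rho_1+\rho_2$. The conditions $\partial_xG=\partial_yG=0$ and $(\partial_y-\partial_x)^2G\le0$ read

$$\ell_1'=\kappa-\psi'\rho_1,\qquad\ell_2'=\psi'\rho_2-\kappa,\tag{8}$$

$$\ell_1''+\ell_2''-\psi'(\rho_2'-\rho_1')\le2(1+\kappa^2)+\psi''S^2.\tag{9}$$

From (1), we have

$$(\partial_t+b\partial_\theta)\ell=-b'+D(\ell''+\ell'^2),\qquad(\partial_t+b_1\partial_x+b_2\partial_y)m=D(\rho_2'-\rho_1').$$

Since the spatial gradient of $G$ vanishes, it follows that

$$\partial_tG=D\big[\ell_1''+\ell_2''+\ell_1'^2+\ell_2'^2-\psi'(\rho_2'-\rho_1')\big]-\big[b_1'+b_2'-\kappa(b_2-b_1)\big].$$

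The second bracket has modulus at most $[Z]|u|\le2D(\beta-1)$. By (8) and (9), the first is at most

$$\Sigma:=2+4\kappa^2+(\psi''+\psi'^2)S^2-2\kappa\psi'S-2\psi'^2\rho_1\rho_2 .$$

Let $\nu:=S^2/(4\rho_1\rho_2)\ge1$. Note that

$$\psi''+\psi'^2=-\frac2{m(1-m)},\qquad Q=\frac{4\rho_1\rho_2}{(1+\kappa^2)\,m(1-m)}.$$

Thus $(\psi''+\psi'^2)S^2=-2\nu Q(1+\kappa^2)$. Maximizing over $\psi'$ shows that the last two terms of $\Sigma$ sum to at most $2\nu\kappa^2$. Therefore, when $Q\ge3$,

$$\Sigma\le2+4\kappa^2-2\nu\big(Q+(Q-1)\kappa^2\big)\le2(1-Q)+2\kappa^2(3-Q)\le2(1-Q).$$

We have shown that $\frac{d}{dt}\log Q\le2D(\beta-Q)$ for almost every $t$ with $Q\ge3$. Equivalently, $W:=1/Q$ satisfies $\dot W\ge2D(1-\beta W)$ there.

Suppose that $W(t)<1/3$, and let $(t_0,t]$ be the maximal interval ending at $t$ on which $W<1/3$. If $t_0=0$, integration and $W>0$ give $W(t)\ge(1-e^{-2\beta Dt})/\beta$. If $t_0>0$, then $W(t_0)=1/3$, and integration gives $W(t)\ge\min\{1/3,1/\beta\}$. This proves (3).

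For (4), take $\beta=1$ and note that $(1-e^{-1/2})^{-1}<3$. ∎

## Appendix B: Proof of Theorem 2

We extend the backward equation to the disc, remove its drift by a Möbius map, and construct a barrier. We begin with the barrier. For $|p|\le1$, let

$$\xi_p(\zeta):=i\Big(\zeta-\frac p2-\frac{\bar p\zeta^2}2\Big),\qquad r:=1-|\zeta|^2.$$

**Lemma 1.** Let $p:[0,\tau]\to\overline{\mathbb D}$ be continuous with $\int_0^\tau p\,d\sigma=0$. Let $f(\sigma,\zeta)$ be holomorphic in $\zeta\in\mathbb D$, smooth in $\zeta$ up to the boundary, and $C^1$ in $\sigma$, with

$$\partial_\sigma f=(\xi_{p(\sigma)}\partial_\zeta)^2f.\tag{10}$$

Let $A>0$, $0<\delta\le1/4$, and $L:=40+8A+\delta/\tau$. If $\log|f(0,\cdot)|\le A/(r+\delta)-A/\delta$ on $\overline{\mathbb D}$, then

$$\log|f(\tau,\zeta)|\le-\frac A{2\delta}+2\tau L^2,\qquad|\zeta|=1.$$

◇

*Proof.* Write $\xi=\xi_{p(\sigma)}$. Let $X$ and $Y$ be the real vector fields on $\overline{\mathbb D}$ with $X\zeta=\xi$ and $Y\zeta=i\xi$. Where $f\ne0$, (10) gives $\partial_\sigma\log f=X^2\log f+(X\log f)^2$. Taking real parts, we find that $U:=\log|f|$ satisfies

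$$\partial_\sigma U=X^2U+(XU)^2-(YU)^2.\tag{11}$$

Define

$$h:=\tfrac12(1+|\zeta|^2)-\mathrm{Re}(\bar p\zeta)=\tfrac12\big(|\zeta-p|^2+1-|p|^2\big),\qquad w:=\mathrm{Im}(\bar p\zeta).$$

Then $0\le h\le2$, $w^2\le|\zeta-p|^2\le2h$, and $|\xi'|\le2$. Also $|\xi|\le h$. Indeed, both sides equal $|\zeta-p|^2/2$ when $|p|=1$, and $\xi$ and $h$ are real-affine in $p$. A direct calculation gives

$$Xr=wr,\qquad Yr=(1+|\zeta|^2)h-\tfrac12r^2,\qquad X^2r=r(w^2+Xw)\ge-rh.\tag{12}$$

In particular, on the unit circle, $X$ is tangent and $Y$ does not point outward.

Let $\phi(\sigma,\zeta):=\tau^{-1}\int_0^\sigma h\,d\sigma'$. This function is convex in $\zeta$, with $0\le\phi\le2$ and $|\nabla\phi|\le2$. Hence $|X\phi|,|Y\phi|\le2h$ and $X^2\phi\ge-|\nabla\phi||\xi\xi'|\ge-4h$.

Set $R:=r+\delta(1+\phi)$, so that $r+\delta\le R\le2$. By (12) and $h\le\sqrt{2h}$,

$$(XR)^2\le8hR^2,\qquad X^2R\ge-4hR,\qquad YR\ge\tfrac12(h-R^2).$$

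The barrier is

$$V:=\frac AR-\frac A\delta+2L^2\sigma.$$

With $q:=h/R^2$, the preceding estimates yield

$$\partial_\sigma V=2L^2-\frac{A\delta}\tau q,\qquad X^2V\le40Aq,\qquad(XV)^2\le8A^2q,\qquad YV\le-\frac A2(q-1).\tag{13}$$

Suppose that the maximum of $|f|e^{-V}$ over $[0,\tau]\times\overline{\mathbb D}$ exceeds $1$. It is then attained at a point with $\sigma>0$ and $f\ne0$, where $\partial_\sigma(U-V)\ge0$. The flow of $X$ preserves $\overline{\mathbb D}$ in both time directions, so $XU=XV$ and $X^2U\le X^2V$ at this point. Since $Y$ does not point outward, we also have $YU\le YV$, and thus $(YU)^2\ge\frac{A^2}4(q-1)_+^2$. By (11) and (13),

$$\partial_\sigma(U-V)\le ALq-\frac{A^2}4(q-1)_+^2-2L^2\le AL+L^2-2L^2<0,$$

a contradiction. Hence $|f|\le e^V$.

Finally, $\int_0^\tau p\,d\sigma=0$ gives $\phi(\tau,\zeta)=1$ for $|\zeta|=1$. There $R=2\delta$, and the claim follows. ∎

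We now prove the theorem in four steps.

*Step 1: Holomorphic extension.* Let $F$ solve

$$\partial_tF+b\partial_\theta F+D\partial_\theta^2F=0,\qquad F(T,\theta)=f(g(e^{i\theta})),$$

where $g\in\mathcal M$ is chosen in Step 3. Since $\int F\rho\,d\theta$ is constant in time, the left-hand side of (5) is at most $\|F(s,\cdot)\|_\infty$ for any $s\in[0,T]$.

Let $\Pi$ be the projection onto negative frequencies, and $F_-:=\Pi F$. Multiplication by $b\in\mathcal H$ lowers frequencies by at most one, and $\partial_\theta$ annihilates constants. Thus $\Pi(b\partial_\theta F)=\Pi(b\partial_\theta F_-)$, which gives

$$-\frac d{dt}\|F_-\|_2^2\le\|\partial_\theta b\|_\infty\|F_-\|_2^2 .$$

As $F_-(T)=0$, we obtain $F_-\equiv0$. Therefore, $F(t,\cdot)$ extends holomorphically to $\mathbb D$ and smoothly to $\overline{\mathbb D}$.

*Step 2: Removal of the drift.* Put $g_t:=g\circ\Phi_{t,T}$ and $\gamma_t:=g_t(0)$. The map $g_t$ sends the rotation field $\partial_\theta$ to the field

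$$\dot\zeta=\frac{i(\zeta-\gamma_t)(1-\bar\gamma_t\zeta)}{1-|\gamma_t|^2}=\alpha_t\xi_{p_t}(\zeta),\qquad\alpha_t:=\frac{1+|\gamma_t|^2}{1-|\gamma_t|^2},\quad p_t:=\frac{2\gamma_t}{1+|\gamma_t|^2}.\tag{14}$$

Moreover, $g_t$ is constant along noise-free trajectories. Hence $f_t:=F(t,\cdot)\circ g_t^{-1}$ satisfies $f_T=f$ and

$$-\partial_tf_t=D\alpha_t^2(\xi_{p_t}\partial_\zeta)^2f_t.\tag{15}$$

This holds on the circle, and therefore in the disc by holomorphy.

*Step 3: Choice of the frame.* Let

$$\chi(a,\gamma):=1+\frac{2|a-\gamma|^2}{(1-|a|^2)(1-|\gamma|^2)},\qquad J(s,a):=D\int_s^T\chi(a,\Phi_{t,T}(0))^2\,dt.$$

The function $\chi$ is the hyperbolic cosine of the hyperbolic distance, so it is invariant under $\mathcal M$. The curve $\Phi_{t,T}(0)$, $0\le t\le T$, lies in some hyperbolic ball centered at $0$. Outside the ball of twice that radius, $J(s,a)\ge J(s,0)$. Thus $\min_aJ(s,a)$ is attained in a fixed compact set and is continuous in $s$.

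This minimum vanishes at $s=T$ and is at least $DT\ge\tau$ at $s=0$. Choose $s$ at which it equals $\tau$, a corresponding minimizer $a$, and $g\in\mathcal M$ with $g(a)=0$. These choices do not involve $\rho_0$, $k$, or $f$.

By invariance, the function $a'\mapsto D\int_s^T\chi(a',\gamma_t)^2dt$ attains its minimum $\tau$ at $a'=0$. Since $\chi(a',\gamma_t)=\alpha_t(1-2\,\mathrm{Re}(\overline{a'}p_t))+O(|a'|^2)$, we get

$$D\int_s^T\alpha_t^2\,dt=\tau,\qquad\int_s^T\alpha_t^2p_t\,dt=0.$$

The time change $\sigma=D\int_t^T\alpha_{t'}^2\,dt'$ now turns (15) into (10) on $[0,\tau]$, with $\int_0^\tau p\,d\sigma=0$.

*Step 4: Choice of the parameters.* Take $\delta:=\frac1{50}(k\tau)^{-1/3}$ and $A:=k\delta^2/2$. Then $A/\delta-A/(r+\delta)\le kr/2$, so Lemma 1 applies. Using $k\tau\ge1$ and $\tau\le1$, we have

$$2\tau L^2\le9600\tau+96\tau k^2\delta^4+\frac{6\delta^2}\tau\le9600+\Big(\frac{96}{50^3}+\frac6{50}\Big)k\delta\le9600+\frac{k\delta}8 .$$

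Since $A/(2\delta)=k\delta/4$, it follows that $\|F(s,\cdot)\|_\infty\le Ce^{-k\delta/8}$. This is (5). ∎

## Appendix C: Proof of Theorem 3

By enlarging $C$, we may assume $n\ge4$. Apply Theorem 2 with $T=t$, $k=(n-1)/3$, and $\tau=1/k$, and put $a:=g^{-1}(0)$. Let $I\subset\mathcal S^1$ be a half circle on which $\mathrm{Re}(\bar ae^{i\varphi})\ge0$.

For $\varphi\in I$, the function $H(\zeta):=(g^{-1}(\zeta)-e^{i\varphi})/2$ maps $\mathbb D$ into itself, and $|H(0)|\le1/\sqrt2$. By the Schwarz–Pick lemma,

$$1-|H(\zeta)|\ge\frac{1-|H(0)|}{1+|H(0)|}(1-|\zeta|)\ge\frac{1-|\zeta|^2}{12}.$$

Thus $f(\zeta):=g^{-1}(\zeta)H(\zeta)^{2n-2}$ satisfies the hypothesis of Theorem 2. Up to a constant factor of modulus one, $f(g(e^{i\theta}))$ equals $e^{in\theta}\sin^{2n-2}\frac{\theta-\varphi}2$. Hence

$$\Big|\int e^{in\theta}\sin^{2n-2}\frac{\theta-\varphi}2\,\rho(t,\theta)\,d\theta\Big|\le Ce^{-cn},\qquad\varphi\in I.\tag{16}$$

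Define

$$\Theta(\theta):=\frac1{s_n}\int_I\sin^{2n-2}\frac{\theta-\varphi}2\,d\varphi,\qquad s_n:=\int\sin^{2n-2}\frac\varphi2\,d\varphi\ge\frac{2\pi}{2n-1}.$$

Then $0\le\Theta\le1$, and $\Theta$ is a trigonometric polynomial of degree at most $n-1$ with mean $1/2$. Integrating (16) over $I$ gives $|\int e^{in\theta}\Theta\rho\,d\theta|\le Cne^{-cn}$.

The frequencies of $e^{in\theta}\Theta$ lie in $[1,2n-1]$, while those of $\rho_f$ are multiples of $n$. Therefore $\int e^{in\theta}\Theta\rho_f\,d\theta=c_n(\rho_f)/2$. Subtracting the two integrals and decreasing $c$ proves (7). ∎

## Appendix D: Proof of Corollary 2

Let $\Delta:=\rho^{(1)}-\rho^{(2)}$ and $E(\Delta):=\sum_{k\ge1}|c_k(\Delta)|^2/k$. Writing $b=b_0+b_1e^{i\theta}+\bar b_1e^{-i\theta}$, we have $c_0=0$ and

$$\dot c_k=ik(b_0c_k+b_1c_{k+1}+\bar b_1c_{k-1})-Dk^2c_k.$$

The sum $\sum_{k\ge1}(b_1c_{k+1}+\bar b_1c_{k-1})\bar c_k$ is real. Hence, as in [17], the drift terms cancel, and

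$$\dot E=-2D\sum_{k\ge1}k|c_k|^2\le-2DE.$$

With $D=0$, the same identity shows that $E(g_*\Delta)=E(\Delta)$ for all $g\in\mathcal M$.

The map $g$ in (6) is the same for both solutions. Applying (6) at time $1/D$ gives $E(\Delta(1/D))\le C$, and so $E(\Delta(t))\le Ce^{-2Dt}$. Now apply (6) at time $t$ and split the sum at $N=(800Dt)^{3/2}$:

$$\|\Delta\|_1^2=\|g_*\Delta\|_1^2\le2\sum_{k\ge1}|c_k(g_*\Delta)|^2\le2NE(\Delta)+Ce^{-N^{2/3}/400}\le C(Dt)^{3/2}e^{-2Dt}.$$

∎

## Appendix E: Proof of Theorem 4

We first use the input to imitate a phase-dependent diffusion, which couples neighboring Fourier modes. We then steer the higher modes through the first one.

Let $\mathcal R$ be the set of densities $\varrho$ with the following property. For every $\epsilon>0$ and all sufficiently small $D>0$, some piecewise constant input steers (1) from the uniform density to within $L^1$ distance $\epsilon$ of $\varrho$. This set is closed in $L^1$ and contains the uniform density. Define

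$$\mathcal A\varrho:=-\partial_\theta\big((5+4\cos\theta)\,\partial_\theta\varrho\big).$$

**Lemma 2.** Under Assumption 1, $\mathcal R$ is invariant under $g_*$ for all $g\in\mathcal M$ and under the heat semigroup. It is also invariant under the evolution

$$\partial_s\varrho=-\mathcal A\varrho-\partial_\theta(\tilde b\varrho)\tag{17}$$

for every step function $s\mapsto\tilde b(s,\cdot)\in\mathcal H$. ◇

*Proof.* For a fixed input and time interval, the solution operator of (1) converges strongly in $L^1$ to the noise-free one as $D\to0$. This follows from Duhamel's formula for smooth data, and from the contraction property in general. Thus, the closed semigroup $\mathcal M_0:=\{g\in\mathcal M:g_*\mathcal R\subset\mathcal R\}$ contains the noise-free flows of all piecewise constant inputs.

Taking $u=0$ shows that $\mathcal M_0$ contains all rotations. Taking short strong pulses shows that it contains the flow $\Psi_s$ of the field $Z\partial_\theta$. As $Z$ is not constant, $|\Psi_s(0)|$ takes all small nonnegative values. Two elements of $\mathcal M$ with the same $|g(0)|$ differ by rotations on the left and right. Hence $\mathcal M_0$ contains a neighborhood of the identity, and $\mathcal M_0=\mathcal M$ by connectedness.

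Next, set $u=0$ for the multiple of $2\pi/|\omega|$ nearest to $s/D$. The resulting operator tends strongly to $e^{s\partial_\theta^2}$ as $D\to0$. So $\mathcal R$ is invariant under the heat semigroup, and under its conjugates by $\mathcal M$. By (14), these conjugates have generators

$$\mathcal L_w\varrho:=\partial_\theta\big(w\,\partial_\theta(w\varrho)\big),\qquad w=\alpha\big(1-\mathrm{Re}(\bar pe^{i\theta})\big).$$

Every strictly positive $w\in\mathcal H$ is a positive multiple of such a function.

Take $w_\pm:=1+(\cos\theta\pm\sin\theta)/2$. Then $2(w_+^2+w_-^2)=5+4\cos\theta$, and the right-hand side of (17) equals

$$2\mathcal L_{w_+}\varrho+2\mathcal L_{w_-}\varrho-\partial_\theta\big((\tilde b-2\sin\theta)\varrho\big).$$

For time-independent $\tilde b$, each of the three terms generates a contraction semigroup on $L^1$ that preserves $\mathcal R$.

We use the Trotter–Chernoff product formula [18, Sec. III.5]. It states that if the sum of finitely many generators of contraction semigroups, on a common dense domain, has a closure that generates a semigroup, then that semigroup is a strong limit of products of the individual ones. Here the sum is uniformly elliptic, and $C^\infty(\mathcal S^1)$ is a core because it is dense and invariant under (17). Hence (17) preserves $\mathcal R$. Step functions follow by concatenation. ∎

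*Step 1: Polynomial representation of the target.* The operator $\mathcal A$ is self-adjoint and nonnegative on $L^2$. With $e_k:=e^{ik\theta}$,

$$\mathcal Ae_k=5k^2e_k+2k(k+1)e_{k+1}+2k(k-1)e_{k-1}.$$

Hence $e_k=P_k(\mathcal A)e_1$ for polynomials $P_k$ of degree $k-1$, defined by $P_1=1$ and

$$2k(k+1)P_{k+1}(\lambda)=(\lambda-5k^2)P_k(\lambda)-2k(k-1)P_{k-1}(\lambda).$$

Put $\Lambda:=(48n)^2$, and use the norm $\|\sum_ja_j\lambda^j\|_\Lambda:=\sum_j|a_j|\Lambda^j$. Let $N_k:=\Lambda^{k-1}/((k-1)!)^2$. For $k\le n$, this sequence is increasing, and

$$\frac{(\Lambda+7k^2)N_k}{2k^2}\le\frac{\Lambda N_k}{k^2}=N_{k+1}.$$

By induction, $\|P_k\|_\Lambda\le N_k\le e^{2\sqrt\Lambda}=e^{96n}$ for $k\le n$.

Write $\eta=\mathrm{Re}\,\eta_+$, where $\eta_+=\sum_{k=1}^n\eta_ke_k$ and $|\eta_k|\le\|\eta\|_1/\pi$. Then $\eta_+=P(\mathcal A)e_1$ for a polynomial $P$ with $\deg P\le n-1$ and $\|P\|_\Lambda\le ne^{96n}\|\eta\|_1$.

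*Step 2: Control of the linearized equation.* For $\lambda\ge0$, let $x:=\Lambda/(\Lambda+\lambda)$ and

$$B(\lambda):=\sum_{j=n}^{2n}\binom{2n}jx^j(1-x)^{2n-j}.$$

For $l\le n-1$ and $j\ge n$, we have

$$(\lambda/\Lambda)^lx^j(1-x)^{2n-j}=x^{j-l}(1-x)^{2n-j+l}.$$

This polynomial in $x$ has no constant term, and the moduli of its coefficients sum to at most $4^n$. Consequently, $P(\lambda)B(\lambda)=\sum_{j\ge1}q_jx^j$ with $\sum_j|q_j|\le16^n\|P\|_\Lambda$.

Each $x^j$ is the Laplace transform of the probability density $\Lambda^js^{j-1}e^{-\Lambda s}/(j-1)!$. By the spectral theorem, there is thus a complex function $v\in L^1(0,\infty)$ such that

$$\int_0^\infty v(s)e^{-s\mathcal A}e_1\,ds=B(\mathcal A)\eta_+,\qquad\|v\|_{L^1}<e^{100n}\|\eta\|_1.$$

The binomial theorem gives $0\le1-B(\lambda)\le4^n(1-x)^n\le(4\lambda/\Lambda)^n$. On trigonometric polynomials of degree at most $2n-1$, the operator $\mathcal A$ increases the $L^2$ norm by a factor of at most $36n^2$, and it raises the degree by at most one. Hence

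$$\|\eta_+-B(\mathcal A)\eta_+\|_1\le\sqrt{2\pi}\Big(\frac{144n^2}\Lambda\Big)^n\|\eta_+\|_2\le2\sqrt n\,16^{-n}\|\eta\|_1\le8^{-n}\|\eta\|_1.$$

Replace $v$ by a sufficiently close step function supported in a bounded interval $[0,S]$. The bound on $\|v\|_{L^1}$ is retained, and

$$\Big\|\eta-\mathrm{Re}\int_0^Sv(s)e^{-s\mathcal A}e_1\,ds\Big\|_1\le2^{-n-1}\|\eta\|_1.\tag{18}$$

*Step 3: The nonlinear remainder.* Solve (17) from the uniform density with $\tilde b(s,\cdot):=2\pi\,\mathrm{Re}(iv(S-s)e_1)$. Decompose $\varrho=\frac1{2\pi}+y_1+y_2$, where

$$\partial_sy_1=-\mathcal Ay_1+\mathrm{Re}(v(S-s)e_1),\qquad y_1(0)=0.$$

Then $y_1(S)$ is the approximation of $\eta$ in (18). Since $e^{-s\mathcal A}$ is bounded on $H^1$ uniformly in $s$, we have $\sup_s\|y_1(s)\|_{H^1}\le C\|v\|_{L^1}$.

The remainder $y_2$ solves (17) with zero initial data and the source $-\partial_\theta(\tilde by_1)$. By $L^1$ contraction,

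$$\|y_2(S)\|_1\le\int_0^S\|\partial_\theta(\tilde by_1)\|_1\,ds\le C\|v\|_{L^1}^2\le Ce^{(200-K)n}\|\eta\|_1.$$

For a sufficiently large absolute constant $K$, this is at most $2^{-n-2}\|\eta\|_1$. Thus $\varrho(S)$ lies within $\frac34\,2^{-n}\|\eta\|_1$ of the target.

By Lemma 2, $\varrho(S)\in\mathcal R$. For all small $D$, some input therefore steers the uniform density to within $2^{-n-3}\|\eta\|_1$ of $\varrho(S)$. Starting from $\rho_0$, first apply $u=0$ for a time of at least $1/D$, until the density is within $2^{-n-3}\|\eta\|_1$ of uniform, and then apply this input. The $L^1$ contraction property completes the proof. ∎

## Appendix F: Proof of Proposition 1

Let $\Xi$ be a standard normal variable, and let $\varrho_G$ be the density of $2\arctan\Xi$ on $\mathcal S^1$.

Möbius images of the uniform density approximate the point mass at $0$ weakly. By Lemma 2, the closed set $\mathcal R$ therefore contains the heat kernel, which is the law of $\sqrt{2s}\,\Xi$ modulo $2\pi$. Apply the Möbius map $\tan(\theta/2)\mapsto\sqrt{2/s}\,\tan(\theta/2)$ and let $s\to0$. This shows that $\varrho_G$ is a weak limit of elements of $\mathcal R$. It is thus a weak limit of states $\rho_j$ of (1). We may take these states at times $T_j\ge1/D_j$ by first waiting at the uniform density.

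Suppose that the densities $(g_j)_*\rho_j$ satisfy the stated bound for some $g_j\in\mathcal M$. We may assume $\mu<1$. If $g_j$ had no convergent subsequence in $\mathcal M$, a subsequence would converge to a constant, locally uniformly on the circle minus one point. Since $\varrho_G$ has no atoms, $(g_j)_*\rho_j$ would then converge to a point mass, contradicting the decay of the Fourier coefficients. Hence, the bound holds for $\varrho:=g_*\varrho_G$ with some $g\in\mathcal M$.

In the rest of the proof, constants may depend on $C'$, $c'$, $\mu$, and $g$. The Fourier bound gives $\|\varrho^{(j)}\|_\infty\le C^{j+1}(j!)^{1/\mu}$ for all $j$. All derivatives of $\varrho$ vanish at the point $\theta_0$ with $e^{i\theta_0}=g(-1)$. By Taylor's formula,

$$\varrho(\theta_0+x)\le\inf_jC^{j+1}(j!)^{1/\mu-1}|x|^j\le C\exp\big(-c|x|^{-\mu/(1-\mu)}\big).$$

On the other hand, the Gaussian form of $\varrho_G$ gives $\varrho(\theta_0+x)\ge\exp(-C/x^2)$ for small $x\ne0$. Since $\mu/(1-\mu)>2$, this is a contradiction. ∎
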